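# Compressing Polyhedral Surrogates for Top-$k$ Classification and Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyhedral surrogates for top-$k$ classification have linear regret bounds, but they use one prediction coordinate for each of the $n$ labels. We show how to compress them, keeping exact consistency and the same regret bound while increasing their scale by a factor of only $1+\varepsilon$. For top-$k$, this gives a polyhedral surrogate of dimension $O(k\log(n/k))$. It is consistent, with the argmax link on inner-product scores, whenever the mass outside the top $k$ labels is at most a constant times $k$ times the $k$th largest probability. Under the same condition, cross-entropy and least squares on label embeddings need dimension $n-1$. We also show that no convex surrogate with a comparable regret bound has a dimension of smaller order. The construction applies to every symmetric target: if any convex surrogate of dimension $d_0$ is consistent, then so is a polyhedral one of dimension $O(d_0\log n)$ whose regret constant does not depend on $n$. In particular, the variants embedded by the known top-$k$ hinge losses can be learned in dimension $O(k\log(n/k))$ with no distributional assumption.

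## 1 Introduction

In retrieval and other extreme classification problems, a model returns $k$ labels out of $n\gg k$. It is usually trained by minimizing a convex surrogate over predictions in $\mathbb R^d$. The *prediction dimension* $d$ is the number of real-valued functions to be learned, so one would like $d\ll n$. One would also like a *linear regret bound*, under which surrogate rates carry over to the target, with a constant that does not grow with $n$.

Polyhedral surrogates are natural candidates, since consistent ones always have linear regret bounds [10]. Finocchiaro, Frongillo, Goodwill and Thilagar [7] gave the first that is consistent for top-$k$. They also identified the variants of top-$k$ solved by the earlier hinge losses of [12, 21], and low-noise conditions under which those losses solve top-$k$ itself. Part of their motivation is the belief that piecewise-linear surrogates are efficient because they need not learn the whole label distribution. Yet all four of these surrogates have dimension $n$. For top-$k$ on the whole simplex, dimension $n-1$ is necessary [19]. That bound leaves open both the variants and the low-noise conditions.

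Two earlier approaches reduce the dimension. The first assigns each label a short vector and estimates its conditional mean [11, 13, 17]. This approach cannot resolve near-ties in the presence of noise (§3). The second is the polyhedral surrogate of Ramaswamy, Tewari and Agarwal [20], which has dimension $\lceil\log_2 n\rceil$ and a linear regret bound. It is specific to predicting one label with the option to abstain at cost at most $1/2$; see also [8].

We give a general way to compress polyhedral surrogates (§4). Each label receives two inner-product values, a *score* and a *gate*, and is rewarded for the smaller of the two. At the optimum, the gates select a short list that contains every label relevant to the decision. On this list the scores can be set exactly. Off the list the scores are inexact, but they no longer enter the loss. The idea of a short list comes from count-min sketches [4] and two-stage group testing [6]. What is new is that one convex minimization performs both stages, with no loss in regret.

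We apply the construction to top-$k$, to the three variants of [7], and to all symmetric targets (§5). We then show that its dimension is optimal among all convex surrogates with comparable regret bounds (§6).

## 2 Setting

The labels are $\mathcal Y=\{1,\dots,n\}$, the conditional label distributions form the simplex $\Delta_{\mathcal Y}$, and $1\le k<n$. For $u\in\mathbb R^n$, we write $u_{[i]}$ for the $i$th largest entry, $\sigma_k(u)$ for the sum of the $k$ largest, $u_+$ for the entrywise positive part, and $u(S)=\sum_{y\in S}u_y$. Top-$k$ loss is $\ell_k(S,y)=\mathbb 1\{y\notin S\}$, where $|S|=k$. The argmax link $\psi_k(u)$ returns the indices of $k$ largest entries, breaking ties arbitrarily.

### 2.1 Regret Bounds, Scale, and Dimension

A loss $L$ has Bayes risk $\underline L(p)=\inf_u\langle p,L(u,\cdot)\rangle$ and regret
$$\mathrm{Reg}_L(u,p)=\langle p,L(u,\cdot)\rangle-\underline L(p).$$
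A *link* $\psi$ maps surrogate reports to target reports. We allow randomized links, in which case target regret is taken in expectation. A deterministic link is *calibrated* on $\mathcal P\subseteq\Delta_{\mathcal Y}$ if, for each $p\in\mathcal P$, every report with small enough surrogate regret links to an optimal target report. As usual, we use calibration and consistency interchangeably [19].

**Definition 2.1.** The pair $(L,\psi)$ has *regret constant* $C$ for a target $\ell$ on $\mathcal P$ if
$$\mathrm{Reg}_\ell(\psi(u),p)\le C\,\mathrm{Reg}_L(u,p)\qquad\text{for all $u$ and all }p\in\mathcal P.$$
The loss $L$ has *scale* $\beta$ on $\mathcal P$ if $L\ge0$ and each $p\in\mathcal P$ has a minimizer $u$ with $\max_yL(u,y)\le\beta$.

Integrating over features gives the same inequality between excess risks. For a deterministic link, the inequality implies calibration. Since $C$ can be made small by multiplying $L$ by a large number (cf. [18]), the meaningful quantity is the product $\beta C$.

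The *level set* $\gamma_r$ of a target report $r$ is the polytope of distributions for which $r$ is optimal. A discrete loss is *non-redundant* if each report is uniquely optimal for some distribution. We use the following case of the feasible subspace bound.

**Theorem 2.2 (Ramaswamy and Agarwal [19]).** Suppose a convex surrogate of dimension $d$ is calibrated for a non-redundant loss $\ell$ on $\Delta_{\mathcal Y}$. Then every vertex of every level set of $\ell$ has support of size at most $d+1$.

### 2.2 The Embedding Construction

For a discrete loss $\ell\ge 0$, the embedding framework [9] supplies the polyhedral surrogate
$$L_\ell(u,y)=G_\ell(u)-u_y,\qquad G_\ell(u)=\max_{p\in\Delta_{\mathcal Y}}\big(\langle p,u\rangle+\underline\ell(p)\big).$$
The function $G_\ell$ is nondecreasing in each coordinate. By the minimax theorem,
$$G_\ell(u)=\min_\mu\max_y\big(u_y+\mathbb E_{r\sim\mu}\ell(r,y)\big),\tag{1}$$
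where $\mu$ ranges over distributions on target reports. Thus every $u$ has a $\mu$ with $\mathbb E_\mu\ell(r,\cdot)\le L_\ell(u,\cdot)$. Conversely, (1) gives $L_\ell(-\ell(r,\cdot),\cdot)\le\ell(r,\cdot)$. Hence $L_\ell$ and $\ell$ have the same Bayes risk.

For top-$k$, the construction gives the surrogate $L_k(u,y)=G_k(u)-u_y$ of [7], where
$$G_k(u)=\max\Big\{u_{[1]},\ \max_{k<j\le n}\Big(\frac{\sigma_j(u)}j+1-\frac kj\Big)\Big\}.\tag{2}$$

### 2.3 Heavy Labels

**Definition 2.3.** For an integer $1\le s\le n$, a label $a$ is *$s$-heavy* for $p$ if $p_a>0$ and
$$\sum_y\min\{p_y,p_a\}\le s\,p_a.$$
We write $H_s(p)$ for the set of such labels.

Every label of probability at least $1/s$ is $s$-heavy, as is any label at least as likely as an $s$-heavy one. Heavy labels can have arbitrarily small probability, because larger probabilities are truncated in the sum.

For $k\le s\le n$, define
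$$\mathcal P_s=\{p\in\Delta_{\mathcal Y}:\ 1-\sigma_k(p)\le(s-k)\,p_{[k]}\}.$$
On $\mathcal P_s$, each of the top $k$ labels is $s$-heavy or has probability zero. The set $\mathcal P_k$ consists of the distributions supported on at most $k$ labels, and $\mathcal P_n=\Delta_{\mathcal Y}$. The set $\mathcal P_{k+1}$ contains the region $\mathcal P^{(4)}=\{p:p_{[k]}>1-\sigma_k(p)\}$, on which [7] shows the hinge loss of [21] to be consistent.

## 3 Previous Low-Dimensional Surrogates

Call $L$ a *label-embedding surrogate* if it is bounded below and has the form
$$L(u,y)=F(u)-\langle\phi_y,u\rangle+\theta_y$$
for some $F:\mathbb R^d\to\mathbb R$, vectors $\phi_y\in\mathbb R^d$ and numbers $\theta_y$. Examples include least squares on label codes [11, 17] and sums of cross-entropies on hashed labels [13]. Softmax cross-entropy, one-versus-all logistic loss and $L_k$ also have this form when their $n$ scores are affine functions of a $d$-dimensional output.

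The regret of such a loss depends on $p$ only through $\sum_yp_y\phi_y$, which limits it in two ways. Related bounds are known for linear properties on the whole simplex [1] and for deterministic sketches [16].

**Proposition 3.1.** Let $L$ be a label-embedding surrogate of dimension $d$.

1. If $k+2\le s\le n$ and $L$ is calibrated for $\ell_k$ on $\mathcal P_s$, then $d\ge n-1$.
2. If $d\ge k$ and $n\ge2d+2+k$, there are $p,p'\in\Delta_{\mathcal Y}$ with $\mathrm{Reg}_L(\cdot,p)=\mathrm{Reg}_L(\cdot,p')$ such that every $k$-set $S$ satisfies
$$\mathrm{Reg}_{\ell_k}(S,p)+\mathrm{Reg}_{\ell_k}(S,p')\ge\tfrac1{140}\sqrt{k/d}.$$

*Proof.* For part 1, suppose $d<n-1$. There is $\xi\ne0$ with $\sum_y\xi_y=0$ and $\sum_y\xi_y\phi_y=0$. Pick labels $a,b$ with $\xi_a\ne\xi_b$. Choose $p$ of full support such that $p_a=p_b$, exactly $k-1$ labels are more likely than these two, and the remaining labels have total mass below $p_a$.

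For small $t>0$, both $p+t\xi$ and $p-t\xi$ lie in $\mathcal P_s$. Their top-$k$ sets are unique and different, but their surrogate regret functions agree. No link can be correct for both along a minimizing sequence.

Part 2 is proved in §B. ∎

By part 2, for small $\alpha$ and large $n$, a label-embedding surrogate needs $d=\Omega(k/\alpha^2)$ even to guarantee limiting top-$k$ regret $\alpha$ on all distributions. Our surrogate avoids both limitations.

## 4 A New Low-Dimensional Surrogate

Fix $1\le s\le n$ and $\varepsilon\in(0,1]$. Let $L(u,y)=G(u)-u_y$ be a nonnegative loss on $\mathbb R^n$, with $G$ convex and nondecreasing. We define a compressed loss $\hat L$ (§4.1), show that its gates keep all $s$-heavy labels (§4.2), and compare its regret with that of $L$ (§4.3).

### 4.1 Formulating $\hat L$

Set
$$\delta=\frac1{\lceil5/\varepsilon\rceil},\qquad b=s\Big(1+\frac1\delta\Big),\qquad m=\frac{2b}\delta,\qquad\eta=\frac\delta{10}.$$
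Then $\delta\le1/5$, and $b$ and $m$ are integers. We use $D$ hash functions with $B$ buckets each, where
$$D=\Big\lceil\frac{2+\ln(n/s)}\eta\Big\rceil,\qquad B=\Big\lceil\frac{2e^2m}\eta\Big\rceil.$$

**Lemma 4.1.** There are functions $h_1,\dots,h_D:\mathcal Y\to\{1,\dots,B\}$ such that every $A\subseteq\mathcal Y$ with $|A|\le2m$ satisfies
$$\sum_{j=1}^D\big(|A|-|h_j(A)|\big)\le\eta D|A|.\tag{3}$$

Fix such functions. Let $c_y\in\mathbb R^{D\times B}$ have entry $1/D$ at each position $(j,h_j(y))$ and zeros elsewhere. These vectors can reproduce any scores on a short list exactly.

**Lemma 4.2.** For every $A\subseteq\mathcal Y$ with $|A|\le m$ and every $v\in[0,1]^A$, there is $w\in\mathbb R^{D\times B}$ such that
$$\langle c_y,w\rangle=v_y\quad(y\in A),\qquad-\delta\le\langle c_y,w\rangle\le0\quad(y\notin A).$$

Lemma 4.1 is the standard existence of lossless expanders, and Lemma 4.2 is dual to their null space property [2]. We prove both in §A.

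A report of $\hat L$ is a pair $x=(w,z)$ of $D\times B$ arrays, so the prediction dimension is
$$d=2DB=O\big(\varepsilon^{-4}s\log(en/s)\big).\tag{4}$$
The *score* and the *gate* of label $y$ are
$$f_y(x)=\langle c_y,w\rangle,\qquad g_y(z)=(1+3\delta)\langle c_y,z\rangle-3\delta.$$
The array $z$ is meant to select, fractionally, at most $b$ buckets of each hash function. Such arrays form the polytope
$$Z=\Big\{z\in[0,1]^{D\times B}:\ \sum_iz_{j,i}\le b\text{ for all }j\Big\}.$$
With $\mathrm{dist}_1$ denoting $\ell_1$ distance, we define
$$\hat L(x,y)=G\big(f(x)_+\big)-\min\{f_y(x),g_y(z)\}+\delta\big(1-g_y(z)\big)+\frac2D\,\mathrm{dist}_1(z,Z).\tag{5}$$
Each term is convex in $x$, the first because $G$ is nondecreasing. If $G$ is polyhedral, so is $\hat L$. Only the first term depends on the loss being compressed.

### 4.2 The Gates Keep Every Heavy Label

The gates will turn out to minimize the auxiliary loss
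$$Q(z,y)=\big(-g_y(z)\big)_++\delta\big(1-g_y(z)\big)+\frac2D\,\mathrm{dist}_1(z,Z).$$

**Lemma 4.3.** We have $Q\ge0$ everywhere and $Q\le\varepsilon$ on $Z$. For each $p\in\Delta_{\mathcal Y}$, the function $\langle p,Q(z,\cdot)\rangle$ has a minimizer $z^*\in Z$ such that

1. $g_y(z^*)=1$ for all $y\in H_s(p)$;
2. fewer than $m$ labels have $g_y(z^*)>-\delta$.

*Proof.* Let $\varphi(t)=(-t)_++\delta(1-t)$, whose slopes are $-(1+\delta)$ and $-\delta$. On $Z$ we have $g_y\in[-3\delta,1]$, and so $0\le Q=\varphi(g_y)\le5\delta\le\varepsilon$.

The function $\varphi(g_y(z))$ is Lipschitz in $\ell_1$ with constant $(1+\delta)(1+3\delta)/D<2/D$. Moving $z$ to a nearest point of $Z$ therefore increases no $Q(z,y)$. Hence $Q\ge0$, and a minimizer $z^*\in Z$ exists.

*Part 1.* Let $a\in H_s(p)$. It suffices to show that $z^*_{j,h_j(a)}=1$ for every $j$. Suppose this fails for some $j$. Then $\sum_iz^*_{j,i}=b$, since otherwise raising that entry would strictly lower the expected loss. The other entries of row $j$ sum to more than $b-1$, so at least $b$ of them are positive.

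Let $M_i=p(h_j^{-1}(i))$ be the mass of bucket $i$. By subadditivity of $\min\{\cdot,p_a\}$,
$$\sum_i\min\{M_i,p_a\}\le\sum_y\min\{p_y,p_a\}\le s\,p_a.$$
Thus at most $s(1+\delta)/\delta=b$ buckets have mass at least $\frac\delta{1+\delta}p_a$, and the bucket of $a$ is one of them. Some other bucket $i$ therefore has $z^*_{j,i}>0$ and $(1+\delta)M_i<\delta p_a$.

Move a small amount $t>0$ from entry $(j,i)$ to entry $(j,h_j(a))$. The array stays in $Z$, and the expected loss changes by at most
$$\frac{t(1+3\delta)}D\big((1+\delta)M_i-\delta p_a\big)<0.$$
This contradicts optimality.

*Part 2.* If $\langle c_y,z^*\rangle\le\delta$, then $g_y(z^*)\le-2\delta+3\delta^2\le-\delta$. It therefore suffices to find such a label in every set $A$ of size $m$. For each hash function, count one label of $A$ per occupied bucket against the budget $b$, and bound the entry of every other label by $1$. By (3),
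$$\sum_{y\in A}\langle c_y,z^*\rangle\le\frac1D\sum_j\big(b+m-|h_j(A)|\big)\le b+\eta m<\delta m.$$
So some $y\in A$ has $\langle c_y,z^*\rangle<\delta$. ∎

The gates may also keep labels that are not heavy. This does no harm, since Lemma 4.2 can set the scores of those labels to exactly zero.

### 4.3 Compression Preserves Regret

**Theorem 4.4.** The loss $\hat L$ is nonnegative and convex, has dimension (4), and is polyhedral if $L$ is. Let $p\in\Delta_{\mathcal Y}$, and let $v\in[0,1]^n$ be supported on $H_s(p)$.

1. Every report $x$ satisfies
$$\big\langle p,L(f(x)_+,\cdot)\big\rangle-\big\langle p,L(v,\cdot)\big\rangle\le\mathrm{Reg}_{\hat L}(x,p).$$
2. Some report $x^*$ satisfies $\mathrm{Reg}_{\hat L}(x^*,p)\le\mathrm{Reg}_L(v,p)$ and $\hat L(x^*,y)\le L(v,y)+\varepsilon$ for all $y$.

In particular, if some such $v$ is optimal for $L$ at $p$, then $\mathrm{Reg}_L(f(x)_+,p)\le\mathrm{Reg}_{\hat L}(x,p)$ for all $x$.

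*Proof.* For real numbers $f$ and $g$,
$$-\min\{f,g\}\ge-f_++(-g)_+.\tag{6}$$
Indeed, the left side is at least $-f$, which suffices when $g\ge0$, and at least $-g$, which suffices when $g<0$. Applying (6) to (5) gives
$$\hat L(x,y)\ge L(f(x)_+,y)+Q(z,y)\qquad\text{for all $x=(w,z)$ and $y$.}\tag{7}$$
Hence $\hat L\ge0$ and $\underline{\hat L}(p)\ge\underline L(p)+\underline Q(p)$.

We now construct a report at which (7) is tight. Take $z^*$ from Lemma 4.3 and let $A=\{y:g_y(z^*)>-\delta\}$. Then $|A|<m$, and $A$ contains the support of $v$. Take $w^*$ from Lemma 4.2 for the values of $v$ on $A$, and put $x^*=(w^*,z^*)$. Then $f(x^*)_+=v$. At $x^*$, each label falls into one of three cases.

- If $v_y>0$, then $y$ is heavy, so $0<f_y\le1=g_y$. Both sides of (6) equal $-f_y$.
- If $y\in A$ and $v_y=0$, then $f_y=0$. Both sides equal $(-g_y)_+$.
- If $y\notin A$, then $g_y\le-\delta\le f_y\le0$. Both sides equal $-g_y$.

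Therefore
$$\hat L(x^*,y)=L(v,y)+Q(z^*,y)\qquad\text{for all }y.\tag{8}$$
Since $z^*$ is optimal for $Q$, equation (8) gives $\underline{\hat L}(p)\le\langle p,L(v,\cdot)\rangle+\underline Q(p)$. Subtracting this from the expectation of (7) proves part 1. Part 2 follows from (8), the lower bound on $\underline{\hat L}(p)$, and $Q(z^*,\cdot)\le\varepsilon$. ∎

The parameter $\varepsilon$ does not appear in the regret inequality. It affects only the scale and the dimension.

## 5 Top-$k$ Classification and Variants

### 5.1 Compressing $L_k$

For $k\le s\le n$, let $\hat L_k$ be the loss (5) with $G=G_k$.

**Theorem 5.1.** The loss $\hat L_k$ is polyhedral, has dimension $O(\varepsilon^{-4}s\log(en/s))$, and has scale $1+\varepsilon$ on $\mathcal P_s$.

1. There is a randomized link $\psi$ such that, for all $x$ and all $p\in\Delta_{\mathcal Y}$,
$$\mathrm{Reg}_{\ell_k}(\psi(x),p)\le\mathrm{Reg}_{\hat L_k}(x,p)+\frac ks\,\mathbb 1\{p\notin\mathcal P_s\}.$$
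2. The argmax link $x\mapsto\psi_k(f(x))$ has regret constant $2s$ on $\mathcal P_s$. In particular, it is calibrated there.

*Proof.* Let $S^*$ be a top-$k$ set of $p$, and let $v$ be the indicator vector of $S^*\cap H_s(p)$. Put $\lambda=p(S^*\setminus H_s(p))$. Then $\lambda\le k/s$ always, and $\lambda=0$ on $\mathcal P_s$. By (2) we have $G_k(v)\le1$, so
$$L_k(v,\cdot)\le1,\qquad\langle p,L_k(v,\cdot)\rangle\le1-\sigma_k(p)+\lambda.$$
The Bayes risk of $L_k$ is $1-\sigma_k(p)$, so $v$ is optimal when $p\in\mathcal P_s$. Theorem 4.4(2) now gives the scale.

Given $x$, put $u=f(x)_+$ and $\pi_y=(1+u_y-G_k(u))_+$. Since $G_k(u)\ge u_{[1]}$, we have $\pi\in[0,1]^n$. Also $\sum_y\pi_y\le k$. This is clear if $\pi$ has at most $k$ positive entries. If it has $j>k$, their sum is $j+\sigma_j(u)-jG_k(u)$, which is at most $k$ by (2). As $L_k(u,y)\ge1-\pi_y$, Theorem 4.4(1) gives
$$R_\pi:=\sigma_k(p)-\langle p,\pi\rangle\le\mathrm{Reg}_{\hat L_k}(x,p)+\lambda.\tag{9}$$

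*Part 1.* Increase $\pi$ within $[0,1]^n$ until its entries sum to $k$. The result is a convex combination of indicators of $k$-sets. Sample a set from this combination and apply (9).

*Part 2.* Let $p\in\mathcal P_s$ and $S=\psi_k(f(x))$, which is also a top-$k$ set of $\pi$. Write $R_S=\sigma_k(p)-p(S)$, $\theta=p_{[k]}$ and $\tau=\pi_{[k]}$. By (9), it suffices to show that $R_S\le2sR_\pi$.

*Case 1: $\tau\ge\frac1{2s}$.* We have
$$R_\pi=\sum_{y\in S^*}(p_y-\theta)(1-\pi_y)+\sum_{y\notin S^*}(\theta-p_y)\pi_y+\theta\Big(k-\sum_y\pi_y\Big),$$
$$R_S=\sum_{y\in S^*\setminus S}(p_y-\theta)+\sum_{y\in S\setminus S^*}(\theta-p_y).$$
All terms are nonnegative. For $y\in S$ we have $\pi_y\ge\frac1{2s}$. For $y\notin S$ we have $(k+1)\pi_y\le k$, so $1-\pi_y\ge\frac1{k+1}\ge\frac1{2s}$. Comparing terms proves the claim.

*Case 2: $\tau<\frac1{2s}$.* Choose $a\in S$ with $\pi_a=\tau$. Then
$$\langle p,\pi\rangle\le p(S)-(1-\tau)p_a+\tau\big(1-p(S)\big).$$
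Since $p(S)\le\sigma_k(p)-\theta+p_a$, we have $\theta\le R_S+p_a$. Membership in $\mathcal P_s$ then gives
$$1-p(S)\le R_S+(s-k)\theta\le R_S+(s-k)(R_S+p_a).$$
Combining the two displays,
$$R_\pi\ge\big(1-\tau(s-k+1)\big)(R_S+p_a)\ge R_S/2.\qquad∎$$

For constant $\varepsilon$ and $k+2\le s=O(k)$, we obtain consistency on $\mathcal P_s$ in dimension $O(k\log(en/k))$, where label embeddings need $n-1$. Taking $s=\lceil k/\alpha\rceil$ gives limiting regret at most $\alpha$ on all distributions in dimension $O((k/\alpha)\log n)$, where label embeddings need $\Omega(k/\alpha^2)$.

### 5.2 Symmetric Targets

Many variants of top-$k$ need no distributional assumption, because their optimal reports single out only heavy labels.

**Definition 5.2.** A discrete loss $\ell$ is *$s$-local* if, whenever $r$ is optimal for $p$, every label $a$ with $p_a>0$ and $\ell(r,a)<\max_y\ell(r,y)$ belongs to $H_s(p)$.

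**Theorem 5.3.** Let $\ell$ be $s$-local, with values in $[0,1]$. The compression $\hat L_\ell$ of $L_\ell$ is polyhedral, has dimension $O(\varepsilon^{-4}s\log(en/s))$, and has scale $1+\varepsilon$ on $\Delta_{\mathcal Y}$. On all of $\Delta_{\mathcal Y}$, it has regret constant $1$ with a randomized link and regret constant $s$ with a deterministic link.

*Proof.* Given $p$, take an optimal report $r$ and let $M=\max_y\ell(r,y)$. Put $v_y=M-\ell(r,y)$ when $p_y>0$, and $v_y=0$ otherwise. Then $v\in[0,1]^n$ is supported on $H_s(p)$, and (1) gives $G_\ell(v)\le M$. Hence $v$ is optimal for $L_\ell$ at $p$, and $L_\ell(v,\cdot)\le1$. Theorem 4.4 gives the scale, and shows that $u=f(x)_+$ satisfies
$$\mathrm{Reg}_{L_\ell}(u,p)\le\mathrm{Reg}_{\hat L_\ell}(x,p).$$
Sampling from any $\mu$ with $\mathbb E_\mu\ell(r,\cdot)\le L_\ell(u,\cdot)$ therefore has regret constant $1$.

For the deterministic link we follow Cao et al. [3] and take the most likely report of a sparse mixture. Among the distributions $\mu$ above, choose one that minimizes $\sum_y\mathbb E_\mu\ell(r,y)$. By linear programming duality, for some $\nu\ge0$ it minimizes $\langle\mathbb 1+\nu,\mathbb E_\mu\ell(r,\cdot)\rangle$ over all distributions on reports. All reports in its support are thus optimal for a single distribution $q$ of full support.

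Their loss vectors are constant outside $H_s(q)$. Definition 2.3, applied to the least likely heavy label, gives $|H_s(q)|\le s$, with strict inequality unless $H_s(q)=\mathcal Y$. The vectors that are constant outside $H_s(q)$ therefore form a space of dimension at most $s$. The equation $\langle q,\ell(r,\cdot)\rangle=\underline\ell(q)$ removes one more dimension.

By Carathéodory's theorem, we can replace $\mu$ by a distribution on at most $s$ reports with the same mean loss vector. Its most likely report has probability at least $1/s$. Since regrets are nonnegative, that report has at most $s$ times the regret of $\mu$, for every $p$. ∎

Call $\ell$ *symmetric* if its Bayes risk is invariant under permutations of the labels. For such losses, locality follows from the geometry of the level sets.

**Lemma 5.4.** Let $\ell$ be symmetric and non-redundant. If every vertex of every level set has support of size at most $s$, then $\ell$ is $s$-local.

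*Proof.* Fix $r$, let $H=\{y:\ell(r,y)<\max_{y'}\ell(r,y')\}$, and let $a\in H$. Every $p\in\gamma_r$ has $p_a\ge p_y$ for $y\notin H$. Otherwise, swapping these two probabilities would lower the expected loss of $r$ and leave the Bayes risk unchanged.

Now let $q$ be a vertex of $\gamma_r$ with $q(H^c)>0$. Its support contains $H$ and at most $s-|H|$ other labels, each of mass at most $q_a$. Hence
$$q(H^c)\le(s-|H|)\,q_a.$$
Such a vertex exists because $\gamma_r$ is full-dimensional, so $|H|<s$. The inequality thus holds at the remaining vertices too, and by convexity on all of $\gamma_r$. For $p\in\gamma_r$ we conclude that
$$\sum_y\min\{p_y,p_a\}\le|H|\,p_a+p(H^c)\le s\,p_a.\qquad∎$$

Combining Theorem 2.2, Lemma 5.4 and Theorem 5.3 gives the following.

**Corollary 5.5.** Let $\ell$ be symmetric and non-redundant, with values in $[0,1]$. Suppose some convex surrogate of dimension $1\le d_0<n$ is calibrated for $\ell$. Then $\ell$ has a polyhedral surrogate of dimension $O(\varepsilon^{-4}d_0\log(en/d_0))$ and scale $1+\varepsilon$. Its regret constant is $1$ with a randomized link and $d_0+1$ with a deterministic link.

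No regret bound is assumed for the original surrogate.

### 5.3 Analysis of $L^{(2)}$, $L^{(3)}$, and $L^{(4)}$

Writing each sum of largest entries as a maximum over sets, the three hinge losses studied in [7] take the common form
$$L^{(i)}(u,y)=\max_S\ \frac1k\sum_{j\in S}(1+u_j-u_y).\tag{10}$$
Here $S$ ranges over subsets of $\mathcal Y\setminus\{y\}$ whose size lies in $\{0,k-1,k\}$ for $i=2$, in $\{0,\dots,k\}$ for $i=3$, and in $\{0,k\}$ for $i=4$. As shown in [7], each $L^{(i)}$ embeds a variant $\ell^{(i)}$ of top-$k$. This variant is the restriction of $L^{(i)}$ to a finite subset of
$$U=\{u\in\mathbb R^n_+:\|u\|_0\le k\}$$
that contains a minimizer for every $p$.

**Proposition 5.6.** The losses $\ell^{(2)}$, $\ell^{(3)}$ and $\ell^{(4)}$ are $(k+1)$-local.

*Proof.* Let $u\in U$ be optimal for $p$, and let $H$ be its support. For $y\notin H$, every maximizer $S$ in (10) has size $k$ and contains $H$. The loss of such a label is $1+\|u\|_1/k$, and no label has a larger loss. For $y\in H$, a maximizer that contains a label outside $H$ must contain $H\setminus\{y\}$, by an exchange argument. In both cases, the set $K=S\cup\{y\}$ contains $H$ whenever it meets $H^c$.

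Since zero is a subgradient of the expected loss at $u$, there is a random pair $(Y,S)$, with $Y\sim p$ and $S$ a maximizer for $Y$, such that
$$\Pr[j\in S]=\mathbb E\big[\,|S|\,\mathbb 1\{Y=j\}\big]\qquad\text{for all }j.$$
Thus $K=S\cup\{Y\}$ satisfies $\Pr[j\in K]\le(k+1)p_j$, with equality for $j\notin H$. For any $a\in H$,
$$(k+1)\,p(H^c)=\mathbb E|K\setminus H|\le(k+1-|H|)\Pr[a\in K]\le(k+1-|H|)(k+1)\,p_a.$$
Hence $\sum_y\min\{p_y,p_a\}\le|H|\,p_a+p(H^c)\le(k+1)p_a$. ∎

After rescaling to $[0,1]$, Theorem 5.3 applies to all three variants. Each has a polyhedral surrogate of dimension $O(k\log(en/k))$ that is consistent on the whole simplex, with regret constant $k+1$ under a deterministic link.

## 6 The Dimension Is Optimal

The lower bound holds for all convex surrogates, for all links, and for nonlinear regret bounds as well. It uses only the uniform distributions $p_T$ on $k$-sets $T$, which lie in every $\mathcal P_s$. The proof compares volumes of shrunken copies of a convex body, as in Danzer and Grünbaum [5] and Naszódi, Szilágyi and Weiner [15].

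**Theorem 6.1.** Let $n>4k$, let $L:\mathbb R^d\times\mathcal Y\to\mathbb R_+$ be convex, and let $\psi$ be a possibly randomized link. Suppose that $0<\rho<\beta$ and that, for every $k$-set $T$:

1. some report $u_T$ has $\mathrm{Reg}_L(u_T,p_T)\le\rho$ and $\max_yL(u_T,y)\le\beta$;
2. $\mathrm{Reg}_L(u,p_T)\le2\rho$ implies $\mathrm{Reg}_{\ell_k}(\psi(u),p_T)\le1/4$.

Then
$$d\ge\frac{k\ln(n/4k)}{2\ln(\beta/\rho)}.$$

*Proof.* Let $K$ be the convex hull of the points $u_T$, so that $L\le\beta$ on $K$. Put $\lambda=\rho/\beta$ and
$$K_T=(1-\lambda)u_T+\lambda K\subseteq K.$$
By convexity and nonnegativity, every $u\in K_T$ has $\mathrm{Reg}_L(u,p_T)\le\rho+\lambda\beta=2\rho$. Hence $\mathbb E|T\setminus\psi(u)|\le k/4$. By Markov's inequality, $|T\cap\psi(u)|\ge k/2$ with probability at least $1/2$.

For a fixed $k$-set $S$, the fraction of $k$-sets $T$ with $|T\cap S|\ge k/2$ is at most
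$$\binom k{\lceil k/2\rceil}\Big(\frac kn\Big)^{k/2}\le\frac12\Big(\frac{4k}n\Big)^{k/2}.$$
Averaging over $S=\psi(u)$ shows that each point $u$ lies in at most a fraction $(4k/n)^{k/2}$ of the sets $K_T$.

On the other hand, each $K_T$ occupies at least a fraction $\lambda^d$ of the volume of $K$, measured in the affine hull of $K$. Thus $\lambda^d\le(4k/n)^{k/2}$. ∎

If $L$ has scale $\beta$ and regret constant $C$, the hypotheses hold with $\rho=\beta/(2+8\beta C)$. Together with Theorem 5.1, this determines the dimension.

**Corollary 6.2.** Let $n\ge8k$ and $k\le s\le n$. Every convex surrogate with scale $\beta$ and regret constant $C$ for $\ell_k$ on $\mathcal P_s$ has
$$d\ge\frac{k\ln(n/4k)}{2\ln(2+8\beta C)}.$$
Consequently, fix any $c>1$ and suppose $s\le ck$. Allowing randomized links, the least dimension of a convex surrogate with $\beta C\le c$ is
$$\Theta\big(k\log(n/k)\big),$$
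with constants depending only on $c$. A polyhedral surrogate attains this order.

For fixed $\varepsilon$, the dimension in Theorem 5.3 is optimal in the same sense. Let $2\le s\le n/4$, and consider the symmetric $s$-local loss $\ell(S,y)=\mathbb 1\{y\notin S\}+|S|/s$ on sets with $|S|\le s$. Its values lie in $[0,2]$. For $k=\lfloor s/2\rfloor$, the regret of $S$ at $p_T$ is at least $|S\triangle T|/s$. Padding or truncating $S$ to size $k$ gives top-$k$ regret at most $|S\triangle T|/k$, and $s/k\le3$. Theorem 6.1 then gives $d=\Omega(s\log(n/s))$ whenever $\beta C$ is bounded.

## 7 Discussion

We have shown that polyhedral surrogates for top-$k$ and its symmetric variants can be compressed to a dimension logarithmic in $n$ without weakening their regret bounds. This gives one precise sense in which piecewise-linear surrogates need to learn only what is relevant. The minimum in (5) makes the loss exactly independent of the scores of discarded labels, apart from the shared term $G(f_+)$, which ignores nonpositive scores. A loss that is linear in a label embedding cannot separate labels in this way.

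The results extend to multi-label data by summing (5) over the relevant labels, as in the pick-all-labels reduction [14]. The expected loss is then proportional to its value at the normalized label marginals. Theorem 5.1 therefore applies to precision at $k$, with $\mathcal P_s$ imposed on those marginals.

Three quantitative questions remain open.

- When $s\gg k$, the lower bound for top-$k$ on $\mathcal P_s$ is of order $k\log(n/k)$, while the upper bound is of order $s\log(en/s)$.
- Our deterministic links have regret constant $O(s)$. At that constant, the lower bound matches only up to a factor of $\log s$.
- We have not determined how far the dimension can fall when $\beta C$ is allowed to grow with $n$.

Finally, these are results about dimension and regret. The constants in (4) are large and have not been optimized. A direct evaluation of $G(f_+)$ still computes a score for every label, and we have not tested the surrogate empirically.

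## A Additional Derivations for $\hat L$

### A.1 Proof of Lemma 4.1

Choose all values $h_j(y)$ independently and uniformly. Fix $A$ with $1\le|A|=t\le2m$, and reveal its $tD$ values one at a time. Each repeats an earlier value of the same hash function with conditional probability at most $t/B$. The left side of (3) counts these repeats.

Put $r=\lceil\eta tD\rceil$ and $\omega=2em/t\ge e$. The probability that (3) fails for $A$ is at most
$$\binom{tD}r\Big(\frac tB\Big)^r\le\Big(\frac{et}{\eta B}\Big)^r\le\omega^{-\eta Dt}.$$
There are at most $(en/t)^t\le(\omega n/s)^t$ sets of size $t$. Since $\eta D\ge2+\ln(n/s)$, the probability that one of them fails is at most
$$\Big(\frac ns\,\omega^{1-\eta D}\Big)^t\le e^{-t}.$$
Finally, $\sum_{t\ge1}e^{-t}<1$. ∎

### A.2 Proof of Lemma 4.2

Let $V\subseteq\mathbb R^n$ be the space of score vectors $(\langle c_y,w\rangle)_y$. It is spanned by the indicators of the buckets, so it contains the constant vectors. Every $\xi\in V^\perp$ sums to zero on each bucket.

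*The null space property.* We first show that
$$\|\xi_A\|_1\le4\eta\|\xi\|_1\qquad\text{for all $\xi\in V^\perp$ and $|A|\le m$.}\tag{11}$$
Order the labels so that $|\xi_1|\ge\dots\ge|\xi_n|$. It suffices to treat $A_0=\{1,\dots,\min(m,n)\}$. Let $\kappa_y$ be the number of hash functions under which $y$ shares its bucket with an earlier label of $A_0$.

In each bucket meeting $A_0$, the magnitude of the first entry is at most the sum of the other magnitudes. Summing over these buckets gives
$$\sum_{y\in A_0}(D-\kappa_y)|\xi_y|\le\sum_y\kappa_y|\xi_y|,\qquad\text{hence}\qquad D\|\xi_{A_0}\|_1\le2\sum_y\kappa_y|\xi_y|.$$

We claim that $\sum_{y\le t}\kappa_y\le2\eta Dt$ for every $t$. For $t\le m$, this follows from (3). For $t>m$, split $\{m+1,\dots,t\}$ into $\lceil(t-m)/m\rceil\le t/m$ blocks of size at most $m$. By (3), the sum of $\kappa_y$ over $A_0$ and any one block is at most $2\eta Dm$, which proves the claim.

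Since $|\xi_y|$ is nonincreasing in $y$, summation by parts gives $\sum_y\kappa_y|\xi_y|\le2\eta D\|\xi\|_1$. This proves (11).

*Interpolation.* Fix $A$ and $v$, and put $\tilde v_y=v_y+\delta/2$ for $y\in A$. By (11) and $\delta\le1/5$, every $\xi\in V^\perp$ satisfies
$$|\langle\tilde v,\xi_A\rangle|\le\Big(1+\frac\delta2\Big)\frac{4\eta}{1-4\eta}\,\|\xi_{A^c}\|_1\le\frac\delta2\,\|\xi_{A^c}\|_1.$$
The map $\xi_{A^c}\mapsto-\langle\tilde v,\xi_A\rangle$ is therefore a well-defined linear functional on a subspace of $\ell_1(A^c)$, of norm at most $\delta/2$. By the Hahn–Banach theorem, it is represented by a vector $v'\in[-\delta/2,\delta/2]^{A^c}$.

The vector equal to $\tilde v$ on $A$ and to $v'$ on $A^c$ is orthogonal to $V^\perp$, so it lies in $V$. Subtracting the constant $\delta/2$ gives the required scores. ∎

## B Additional Derivations for Label Embeddings

We prove Proposition 3.1(2). Let $N=2d+2$ and $j=\lceil k/2\rceil$.

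*A direction that the surrogate cannot detect.* Consider the vectors $\xi$ supported on the first $N$ labels with $\sum_y\xi_y=0$ and $\sum_y\xi_y\phi_y=0$. They form a space of dimension at least $N/2$, so the orthogonal projection $\Pi$ onto it has trace at least $N/2$. Hence some $j$-set $T$ of these labels has $\sum_{y\in T}\Pi_{yy}\ge j/2$.

Averaging over signs, we find $\chi\in\{\pm1\}^T$, extended by zeros, such that $\xi=\Pi\chi$ satisfies
$$j/2\le\|\xi\|_2^2=\langle\chi,\xi\rangle\le j.$$
In particular, $\|\xi_T\|_1\ge j/2$ and $\|\xi\|_1\le\sqrt{Nj}$.

Let $I=\{y:|\xi_y|>4\}$ and $T'=T\setminus I$. Then $|I|\le j/16$ and $\|\xi_I\|_1\le j/4$. It follows that $\|\xi_{T'}\|_1\ge j/4$ and $|I|+|T'|\le2j-1\le k$.

*Two distributions.* Let $J$ be a set of $k$ labels outside the first $N$, and define
$$q_y=\begin{cases}|\xi_y|+8&y\in I,\\ 8&y\in T'\cup J,\\ |\xi_y|&\text{otherwise.}\end{cases}$$
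The vectors $q\pm\xi$ are nonnegative and have the same total mass $M\le\sqrt{Nj}+16k$. The distributions $p=(q+\xi)/M$ and $p'=(q-\xi)/M$ have the same mean embedding, and hence the same surrogate regret function.

We have $\sigma_k(q)=q(I)+8(k-|I|)$. To bound $\sigma_k(q\pm\xi)$ from below, select $I$, the labels of $T'$ on which $\pm\xi$ is positive, and enough labels of $J$ to reach size $k$. Adding the two bounds gives
$$\sigma_k(q+\xi)+\sigma_k(q-\xi)\ge2\sigma_k(q)+j/4.$$
For every $k$-set $S$, we also have $(q+\xi)(S)+(q-\xi)(S)\le2\sigma_k(q)$. Using $N/j\le8d/k$, $k/j\le2$ and $d\ge k$, we conclude that
$$\mathrm{Reg}_{\ell_k}(S,p)+\mathrm{Reg}_{\ell_k}(S,p')\ge\frac j{4M}\ge\frac1{4\sqrt{8d/k}+128}\ge\frac1{140}\sqrt{\frac kd}.\qquad∎$$
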